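# Test-Time Training on Whitened Contexts Is Provably Optimal for Linear In-Context Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) fine-tunes a pretrained model on the demonstrations of a new task. For one-layer linear attention, Gozeten et al. (2025) found that one gradient step on $k$ noiseless queries in dimension $d$ lowers the risk by $\frac{k}{k+d}\frac{A^2}{A+B}$, where $A$ and $B$ are the squared bias and the variance of the in-context estimator. We show that a different choice of training prompts raises this gain to $\frac{N}{N+d}(A+B)$, where $N>k$ is the total number of demonstrations. Our theory *(i)* gives the risk of both rules for any fixed number of steps, with label noise and non-diagonal weights, *(ii)* shows that training on the new prompts reaches the Bayes-optimal risk among all weight updates, and determines the optimal risk at every update rank, and *(iii)* solves the single-step $K$-fold problem left open in that work, for general feature covariance.

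## 1 Introduction

A pretrained transformer can use labeled examples in two ways. It can read them in its prompt, which is in-context learning (ICL), or it can take gradient steps on them, which is test-time training. Combining the two works well in practice, especially when the training prompts are augmented (Akyürek et al., 2024).

Gozeten et al. (2025) quantified this combination for linear attention. They divide $N=n+k$ noiseless examples into one context of length $n$ and $k$ queries, and take one gradient step. For diagonal initial weights, their main result (Theorem 5.3, which extends their Theorem 4.2) gives the risk

$$A+B-\frac{k}{k+d}\,\frac{A^2}{A+B}. \tag{1}$$

This stays above $B$ however large $k$ is. Consequently, training from zero eventually beats training from the pretrained weights. We ask:

> *How much of the in-context risk can test-time training remove, and can gradient descent remove that much?*

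**Contributions.** We keep their model, data, squared loss and evaluation, and change the training prompts. Each example is paired with $d$ synthetic contexts, computed from the same examples, whose second moment is isotropic. In the noiseless case, $T$ gradient steps then give the risk

$$\frac{A+B}{1+\gamma+\dots+\gamma^T},\qquad \gamma=N/d,$$

from any initial weights (Theorem 4.1, which also covers noise). Already for $T=1$ the gain is at least $(1+B/A)^2$ times the gain in (1). The floor at $B$ disappears, and so does the transition between warm and cold starts.

We prove matching lower bounds. Without noise, no contexts independent of the queries do better, for any task and initialization (Proposition 4.4). Under the isotropic prior, the limit $T\to\infty$ is optimal among all update rules, and we compute the optimum under every rank constraint (Theorem 4.5). For general, non-commuting covariances, training only the key matrix is Bayes-optimal (Theorem 5.2).

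We also extend the analysis of the original prompts. Theorem 4.2 generalizes (1) to $T$ steps, noise and non-diagonal weights, with an $O(1/d)$ remainder. Theorem 5.1 generalizes it to every context–query split, including $K$-fold and leave-one-out.

## 2 Related Work

**In-context learning.** Optimally trained one-layer linear attention performs one preconditioned gradient step on its context (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). The formula we use for the pretrained weights is due to Li et al. (2024). Lee et al. (2026) study population-level fine-tuning of linear attention, and Duranthon et al. (2026) study rank-one fine-tuning in a different solvable attention model.

**Test-time training.** TTT was proposed by Sun et al. (2020). The closest work is Gozeten et al. (2025), from whom we take the setting and the quantities $A,B$. They treat noise only for zero initialization, study multiple steps empirically, and list $K$-fold splits as open. Kuwataka and Suzuki (2025) prove upper bounds for single-index tasks. Wakayama (2026) views linearized TTT as a spectral filter and derives optimal filters and subspaces, together with a floor caused by subspace mismatch. There, optimality refers to a Gaussian model posited for the correction. Here it refers to the data model itself.

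**Techniques.** Chebyshev polynomials of the second kind are known to give optimal first-order methods under the Marchenko–Pastur law (Pedregosa and Scieur, 2020). Recursion (5) is the Gaussian-prior case of the state evolution in Celentano et al. (2020), so we claim no novelty for Lemma B.1. Our update writes a Kalman (1960) correction into the attention weights. Whitening the contexts is related to training with noise (Bishop, 1995) and to Kronecker-factored preconditioning (Martens and Grosse, 2015).

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|w\|_\Sigma^2=w^\top\Sigma w$, $\dagger$ for the pseudoinverse, and $\operatorname{avg}$ for a uniform average.

**Data model.** An example of the task $\beta\in\mathbb R^d$ has input $x\sim\mathcal N(0,\Sigma)$ and label $x^\top\beta$ plus independent $\mathcal N(0,\sigma^2)$ noise. The task is either fixed or Gaussian. A fixed task is normalized to $\|\beta\|=1$ by rescaling the labels. At test time we observe $N$ independent examples, stacked as $X\in\mathbb R^{N\times d}$ and $y=X\beta+\xi$.

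**Architecture.** Given a context $(\tilde x_i,\tilde y_i)_{i\le n}$ and a query $x$, linear attention with query–key matrix $W$ predicts

$$x^\top W\sum_{i\le n}\tilde x_i\tilde y_i=x^\top Mh,\qquad M=nW,\qquad h=\frac1n\sum_{i\le n}\tilde x_i\tilde y_i .$$

We call $h$ the *statistic* of the context.

**In-context learning and test-time training.** The population loss minus $\sigma^2$ is $\mathcal R(M)=\mathbb E_h\|\beta-Mh\|_\Sigma^2$, where $h$ comes from a fresh context of length $n$. A *TTT rule* is any measurable map $(X,y)\mapsto\hat M$. Its risk is $\mathcal R_{TT}(\hat M)=\mathbb E\,\mathcal R(\hat M)$, averaged also over $\beta$ when the task is random. For the initial matrix $M$, define

$$\mu=\Sigma\beta,\qquad \rho=\|\beta\|_\Sigma^2+\sigma^2,\qquad \Gamma=\rho\Sigma+\mu\mu^\top,\qquad b=\beta-M\mu,$$

$$A=\|b\|_\Sigma^2,\qquad B=\tfrac1n\operatorname{tr}(M^\top\Sigma M\Gamma).$$

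In the setting of (1), these agree with the $A,B$ of Gozeten et al. up to $O(1/n)$.

**Splits.** A *split* fixes in advance a set $J\subseteq[N]$ of $k$ queries and, for each $j\in J$, a nonempty list $\mathcal U_j$ of $n$-element subsets of $[N]\setminus\{j\}$. With $h_U$ the statistic of the examples in $U$, its loss is

$$\hat{\mathcal L}(M')=\frac1{2k}\sum_{j\in J}\operatorname*{avg}_{U\in\mathcal U_j}(y_j-x_j^\top M'h_U)^2 .$$

The *single split* behind (1) has $J=\{n+1,\dots,N\}$ and $\mathcal U_j=\{[n]\}$. The *$K$-fold split* cuts $[N]$ into $K$ equal folds, takes $J=[N]$, and uses the complement of each query's fold as its context.

A *first-order method* sets $M_0=M$ and $M_t=M-\sum_{u<t}\eta_{t,u}\nabla\hat{\mathcal L}(M_u)$ with deterministic coefficients. This includes momentum and weight decay toward $M$.

**Whitened contexts.** Let $a=X^\top y/(N\tau)$, where $\tau=\|\mu\|^2$ for a fixed task and $\tau=\mathbb E\|\mu\|^2$ for a random one. Almost surely $a\neq0$. Choose an orthogonal matrix that sends $(1,\dots,1)/\sqrt d$ to $a/\|a\|$, and let $o_1,\dots,o_d$ be its columns. Put

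$$h_\ell=\frac{\sqrt d}{\|a\|}\,o_\ell,\qquad \hat{\mathcal L}_{\rm w}(M')=\frac{\|a\|^2}{2Nd}\sum_{j\le N}\sum_{\ell\le d}(y_j-x_j^\top M'h_\ell)^2 .$$

This is an ordinary prompt loss, since $h_\ell$ is the statistic of a context whose tokens all equal $(h_\ell,1)$. The following proposition is proved in Appendix A.

**Proposition 3.1.** *We have $\mathcal R(M)=A+B$ and*

$$\hat{\mathcal L}_{\rm w}(M')=\frac1{2N}\|ya^\top-XM'\|_F^2. \tag{2}$$

*Suppose that, for some $\Phi\in\mathbb R^{d\times N}$,*

$$\hat M=M+\Phi(ya^\top-XM). \tag{3}$$

*Then, with $e=\beta-Mh$ and $\delta=a^\top h-1$,*

$$\beta-\hat Mh=(I-\Phi X)e-\Phi\xi-\delta\,\Phi y. \tag{4}$$

By (2), a gradient costs $O(Nd^2)$ operations and the $d$ contexts need never be formed. We will see that $\delta$ is small. Hence an update of the form (3) contracts the *whole* error $e$, including the part caused by a context that has not yet been drawn.

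**Regime.** Fix a constant $C_0$. Throughout, $\sigma^2\le C_0$, and $N/d$ and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. The *proportional regime* also requires $\|M\|\le C_0$ and $n/d\in[1/C_0,C_0]$, and likewise for $k/d$ when a split is used. We take $d$ large. Implied constants depend only on $C_0$ and the number of steps $T$.

## 4 Analysis for Isotropic Features

In this section $\Sigma=I$. Except in Theorem 4.5, the matrix $M$ need not be related to the task, so the results cover distribution shift. Proofs are in Appendix B. Define $R_t=R_t(\gamma)$ by

$$R_0=A+B,\qquad \frac1{R_{t+1}}=\frac1{R_0}+\frac{\gamma}{R_t+\sigma^2}. \tag{5}$$

For $\sigma=0$ this gives $R_T=R_0/(1+\gamma+\dots+\gamma^T)$.

**Theorem 4.1.** *Let $M\in\mathbb R^{d\times d}$, $n\ge1$ and the unit vector $\beta$ be arbitrary. Set*

$$\gamma=\frac Nd,\qquad \lambda=\frac{\sigma^2}{\gamma R_0},\qquad s_t=1+\frac1\gamma+\frac2{\sqrt\gamma}\cos\frac{t\pi}{T+1}.$$

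*Starting from $M_0=M$, run*

$$M_t=M_{t-1}-\frac{1}{s_t+\lambda}\Big[\nabla\hat{\mathcal L}_{\rm w}(M_{t-1})+\lambda(M_{t-1}-M)\Big],\qquad t=1,\dots,T.$$

*Then*

$$\mathcal R_{TT}(M_T)=R_T(N/d)+O\big((1+R_0)(n^{-1/2}+d^{-1/2})\big).$$

*The same holds for $\beta\sim\mathcal N(0,I/d)$ with $R_0=\mathbb E[A+B]$.*

For $T=1$ the update is a plain gradient step, and its noiseless gain is $\frac N{N+d}(A+B)$. For bounded $R_0$, the remainder vanishes as soon as $n,d\to\infty$, even if $n=o(d)$.

The next result shows that more steps on the single split do not close the gap.

**Theorem 4.2.** *Consider a fixed task and the single split in the proportional regime. The infimum of $\mathcal R_{TT}(M_T)$ over all first-order methods is*

$$R_0-\Big(\frac A{A+B}\Big)^2\big(R_0-R_T(k/d)\big)+O(1/d).$$

For $T=1$ the gain is $kA^2/\big((k+d)(A+B)+d\sigma^2\big)$, which recovers (1) at $\sigma=0$. With equally many queries, the single split collects only the fraction $A^2/(A+B)^2$ of the gain of Theorem 4.1, at every $T$ and $\sigma$.

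**Corollary 4.3.** *For every $\gamma$, $\sigma$ and $T$, the risk $R_T$ is smaller when starting from $M$ than from zero if and only if $\mathcal R(M)<\mathcal R(0)$.*

Thus the warm-start/cold-start transition of Gozeten et al. depends on the training prompts. We turn to lower bounds, beginning with three that hold for each task separately.

**Proposition 4.4.** *Consider a fixed task in the proportional regime.*

*(a) Let $\sigma=0$. Suppose that at each step a first-order method uses a loss $\sum_\ell\pi_\ell\|y-XM'\tilde h_\ell\|^2$. The weights $\pi_\ell$ and vectors $\tilde h_\ell$ may depend on $\beta$ and on the step, but are jointly independent of $X$. Then $\mathcal R_{TT}(M_T)\ge R_T(N/d)-O(1/d)$.*

*(b) If $\operatorname{rank}(\hat M-M)\le r$, then $\mathcal R(\hat M)\ge B-O((r+1)/d)$.*

*(c) For any split, let $L$ be the largest eigenvalue of the Hessian of $\hat{\mathcal L}$. After $T\geq1$ steps of gradient descent with step sizes in $[0,1/L]$, we have $\mathcal R_{TT}\ge B-O(\sqrt{T/d})$, with a constant independent of $T$.*

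Part (a) is asymptotically attained by Theorem 4.1 with $a$ computed from $\lceil\sqrt d\rceil$ held-out examples. By part (c), such gradient descent on any split needs $\Omega(d)$ steps to get a constant amount below $B$.

Next we optimize over all rules. Let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law

$$(1-\gamma)_+\delta_0+\frac{\gamma}{2\pi s}\sqrt{\big(4/\gamma-(s-1-1/\gamma)^2\big)_+}\,ds .$$

Let $s(u)$, $0<u<1$, be its nonincreasing quantile function. Put $c(u)=\sigma^2/(\sigma^2+\gamma s(u))$, with the convention $0/0=1$.

**Theorem 4.5.** *Let $\beta\sim\mathcal N(0,I/d)$ with $\sigma$ fixed, and let $M=\frac{n}{n+1+d(1+\sigma^2)}I$ be the pretrained optimum. Suppose $1\le r\le d$, $n/d\to\alpha\in(0,\infty)$, $N/d\to\gamma$ and $r/d\to\varrho$. Put $v=(1+\sigma^2)/\alpha$ and $\theta=v/(1+v)$. Write $A=\theta^2$ and $B=\theta(1-\theta)$ for the limiting squared bias and variance. Then the least risk of a TTT rule with $\operatorname{rank}(\hat M-M)\le r$ converges to*

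$$B+A\int_0^1c(u)\,du-A\int_0^\varrho\frac{(1-c(u))^2}{c(u)+v}\,du. \tag{6}$$

*For $\varrho=1$ this equals $\lim_{T\to\infty}R_T(\gamma)$. Hence the rule of Theorem 4.1 is optimal among all TTT rules as $d\to\infty$ and then $T\to\infty$.*

Without noise, (6) reads

$$A\,(1-\gamma)_++B\,\big(1-\min\{\varrho,\gamma\}\big).$$

A rank-one update suffices to reduce the bias, while the variance decreases in proportion to the rank. A first-order method that uses $r$ distinct contexts produces an update of rank at most $r$. Since (6) is strictly decreasing for $\varrho<\min\{1,\gamma\}$, an optimal method needs $(1-o(1))\min\{N,d\}$ contexts.

The table compares the limiting risks for $n=k=d$, $\sigma=0$ and isotropic pretraining.

| Rule | Risk |
|---|---|
| No TTT | $1/2$ |
| Single split, one step (Gozeten et al., 2025) | $7/16$ |
| Single split, $T\to\infty$ (Theorem 4.2) | $3/8$ |
| Two folds, one step (Theorem 5.1) | $1/3$ |
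| Best update of rank $o(d)$ (Theorem 4.5) | $1/4$ |
| Whitened contexts, one step (Theorem 4.1) | $1/6$ |
| Whitened contexts, $T$ steps (Theorem 4.1) | $1/(2^{T+2}-2)$ |

## 5 Analysis for General Covariance

We now allow general $\Sigma$ and assume no joint diagonalizability. Proofs are in Appendix C.

Given a split, let $p_{ji}=\frac1n\operatorname{avg}_{U\in\mathcal U_j}\mathbf 1\{i\in U\}$ and $\bar p_i=\frac1k\sum_{j\in J}p_{ji}$. Beyond $n$ and $k$, the split affects the single-step risk through three numbers in $[0,1]$:

$$\omega_1=\frac nk\sum_{j\in J}\sum_ip_{ji}^2,\qquad \omega_2=n\sum_i\bar p_i^{\,2},\qquad \omega_3=\sum_{j\in J}\bar p_j .$$

**Theorem 5.1.** *Consider a fixed task and any split in the proportional regime, with $A\ge1/C_0$. Then*

$$\min_\eta\mathcal R_{TT}\big(M-\eta\nabla\hat{\mathcal L}(M)\big)=A+B-\frac{(b^\top\Sigma^2b)^2}{V}+O(d^{-1/2}),$$

*where*

$$V=b^\top\Sigma^3b+\frac{\operatorname{tr}\Sigma^2}{k}(A+\omega_1B+\sigma^2)+\frac{\omega_2}{n}\operatorname{tr}(M^\top\Sigma^3M\Gamma)-\frac{2\omega_3}{k}\operatorname{tr}(\Sigma^3M)(\mu^\top b+\sigma^2).$$

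*The optimal step size is $b^\top\Sigma^2b/(\|\mu\|^2V)+O(d^{-1/2})$.*

The single split has $(\omega_1,\omega_2,\omega_3)=(1,1,0)$. For every $2\le K\le N$, the $K$-fold split has $k=N$ and $(\omega_1,\omega_2,\omega_3)=(1,n/N,1)$. When $\Sigma=I$, its gain is therefore

$$\frac{N A^2}{NA+nB+d(A+B+\sigma^2)-2\operatorname{tr}(M)(\beta^\top b+\sigma^2)} .$$

If $0\preceq M\preceq I$, this exceeds the gain of the single split with the same $n$ and $N$.

Gozeten et al. handle $\Sigma\ne I$ by changing coordinates before differentiating, which amounts to a preconditioned step. Theorem 5.1 concerns the plain step, so the formulas differ when $\Sigma\neq I$.

Finally, let $\beta\sim\mathcal N(0,\Lambda)$ and $\rho_0=\operatorname{tr}(\Sigma\Lambda)+\sigma^2$. The pretrained optimum is the positive semidefinite matrix

$$M=n\Lambda\big((n+1)\Sigma\Lambda+\rho_0I\big)^{-1}. \tag{7}$$

Factor $M=W_QW_K^\top$ with $W_Q=W_K=M^{1/2}$. *Key training* freezes $W_Q$ and runs gradient descent, with a sufficiently small constant step, to convergence on

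$$W_K\mapsto\hat{\mathcal L}_{\rm w}(W_QW_K^\top)+\frac{n\sigma^2}{2N\rho_0}\|W_K-M^{1/2}\|_F^2 .$$

**Theorem 5.2.** *Assume the proportional regime, $\|\Lambda\|\le C_0/d$ and $\operatorname{tr}\Lambda\ge1/C_0$. Put $P=\rho_0M/n$. The risk of key training and the infimum of the risk over all TTT rules both equal*

$$\mathbb E\operatorname{tr}\Big(\Sigma\big[P-PX^\top(XPX^\top+\sigma^2I)^\dagger XP\big]\Big)+O(d^{-1/2}).$$

Key training uses only the pretrained weights and the scalars $\rho_0,\tau,\sigma^2$. It works because $P$ is nearly the covariance of the in-context error, so the frozen query matrix supplies the right preconditioner.

## 6 Discussion

The floor in (1) is the variance of the in-context estimator. Removing it requires an update of rank proportional to $d$. Whitened contexts provide such an update in one step, and further training makes it optimal.

Our optimality statements concern the choice of $M$ in one-layer linear attention with Gaussian data. As in Gozeten et al., the tuning uses population scalars such as $\|\beta\|$, $\sigma^2$ and $A+B$. For several steps on $K$ folds we give lower bounds but no exact formula. Softmax and multilayer attention remain open, and we report no experiments.

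## A Proofs for Section 3

We use three standard facts.

**(F1)** A polynomial of bounded degree in Gaussian variables has $L^q$ norm at most a constant times its $L^2$ norm. The constant depends only on $q$ and the degree (Janson, 1997, Theorem 5.10).

**(F2)** A standard Gaussian $N\times d$ matrix has norm above $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence every fixed moment of $\|X\|/\sqrt d$ is $O(1)$.

**(F3)** Let $\Sigma=I$ and $S=X^\top X/N$. For a polynomial $q$, rotation invariance gives $\mathbb E\,q(S)=\langle q\rangle I$, where $\langle q\rangle=\frac1d\mathbb E\operatorname{tr}q(S)$. For fixed $j$, $\langle s^j\rangle=\int s^j\,d\mathrm{MP}_{N/d}+O(1/d)$. If $N/d\to\gamma$, the spectral distribution of $S$ converges in probability to $\mathrm{MP}_\gamma$ (Bai and Silverstein, 2010, Chapter 3).

**Proof of Proposition 3.1.** For centered scalars $u,w$ that are jointly Gaussian with $x$, Wick's formula gives

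$$\operatorname{Cov}(xu,xw)=\mathbb E[uw]\,\Sigma+\mathbb E[xw]\,\mathbb E[xu]^\top. \tag{8}$$

So $h$ has mean $\mu$ and covariance $\Gamma/n$, and $\mathcal R(M)=A+B$ follows.

By construction, $a^\top h_\ell=1$ and $\sum_\ell h_\ell h_\ell^\top=dI/\|a\|^2$. Therefore $y-XM'h_\ell=(ya^\top-XM')h_\ell$, and summing the squared norms gives (2). Finally, (3) gives $\hat Mh=Mh+\Phi(Xe+\xi)+\delta\Phi y$, which is (4). ∎

We record two consequences of the moments of $h$. For a fixed task,

$$D:=\mathbb E[eh^\top]=b\mu^\top-M\Gamma/n,\qquad H:=\mathbb E[hh^\top]=\mu\mu^\top+\Gamma/n. \tag{9}$$

For a random task, put $\bar M=\Sigma^{1/2}\hat M\Sigma^{1/2}$, $Q=\Sigma^{1/2}\mathbb E[\beta\beta^\top\mid X,y]\Sigma^{1/2}$ and $\hat\rho=\operatorname{tr}Q+\sigma^2$. Every rule satisfies

$$\mathbb E[\mathcal R(\hat M)\mid X,y]=\operatorname{tr}\big[(I-\bar M)Q(I-\bar M)^\top\big]+\tfrac1n\operatorname{tr}\big[\bar M(Q+\hat\rho I)\bar M^\top\big]. \tag{10}$$

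Minimizing (10) with no data gives (7).

**Lemma A.1.** *For a fixed task and independent contexts of lengths $n,n'$ with statistics $h,h'$,*

$$\mathbb E\big(h^\top h'-\|\mu\|^2\big)^2=\Big(\frac1n+\frac1{n'}\Big)\mu^\top\Gamma\mu+\frac{\operatorname{tr}\Gamma^2}{nn'}. \tag{11}$$

*Moreover, $\|\delta\|_{L^4}=O(n^{-1/2}+d^{-1/2})$, both for a fixed task and under the prior of Theorem 5.2.*

*Proof.* The difference in (11) is the sum of $\mu^\top(h-\mu)$, $\mu^\top(h'-\mu)$ and $(h-\mu)^\top(h'-\mu)$. These are centered and uncorrelated, which gives (11).

Take $h'=\tau a$ and $n'=N$. Since $\|\Gamma\|=O(1+\|\beta\|^2)$ and $\mathbb E\|\beta\|^4=O(1)$, the right side of (11) has mean $O(1/n+1/d)$. Under the prior, we also have $\operatorname{Var}\|\mu\|^2=2\operatorname{tr}[(\Sigma\Lambda\Sigma)^2]=O(1/d)$. As $\tau$ is bounded below, $\mathbb E\delta^2=O(1/n+1/d)$. Finally, $\delta$ is a Gaussian polynomial of degree at most six, so (F1) applies. ∎

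## B Proofs for Section 4

Let $\nu(ds)=s\,\mathrm{MP}_\gamma(ds)$ and $\lambda=\sigma^2/(\gamma R_0)$. Note that $R_0>0$, because $B=0$ forces $M=0$. Define

$$\mathcal G(f)=2\int f\,d\nu-\int(s+\lambda)f^2\,d\nu .$$

**Lemma B.1.** *The maximum of $\mathcal G$ over polynomials of degree less than $T$ is $1-R_T/R_0$. It is attained at the polynomial $f_T$ defined by*

$$1-(s+\lambda)f_T(s)=\prod_{t\le T}\frac{s_t-s}{s_t+\lambda}. \tag{12}$$

*Moreover, $\lim_{T}R_T=R_0\int\frac{\lambda}{s+\lambda}\,d\mathrm{MP}_\gamma$, with $0/0=1$.*

*Proof.* The measure $\nu$ is the semicircle law with mean $1+1/\gamma$ and variance $1/\gamma$. Its orthonormal polynomials are the Chebyshev polynomials of the second kind in the variable $\frac{\sqrt\gamma}2(s-1-1/\gamma)$. The one of degree $T$ has zeros $s_1,\dots,s_T$.

In this basis, the form $\int(s+\lambda)f^2d\nu$ has a $T\times T$ tridiagonal matrix $\Omega_T$, with diagonal $1+1/\gamma+\lambda$ and off-diagonal $\gamma^{-1/2}$. Also, $\int f\,d\nu$ is the first coordinate of $f$. The maximum is therefore $g_T=(\Omega_T^{-1})_{11}$. With $g_0=0$, the Schur complement formula gives

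$$g_T=\frac1{1+\lambda+(1-g_{T-1})/\gamma},\qquad\text{so}\qquad \frac1{1-g_T}=1+\frac{\gamma}{1-g_{T-1}+\gamma\lambda}.$$

Thus $R_0(1-g_T)$ satisfies (5).

At the maximizer, $1-(s+\lambda)f$ is orthogonal to all polynomials of degree less than $T$, and it equals one at $s=-\lambda$. This gives (12).

For $\lambda>0$,

$$\mathcal G(f)=\int\frac{d\nu}{s+\lambda}-\int(s+\lambda)\Big(f-\frac1{s+\lambda}\Big)^2d\nu,$$

and the limit follows from the Weierstrass theorem. For $\lambda=0$, we have $R_T=R_0/\sum_{j\le T}\gamma^j\to R_0(1-\gamma)_+$. ∎

**Proof of Theorem 4.1.** Put $\eta_t=1/(s_t+\lambda)$ and $G=X^\top(ya^\top-XM)/N$. By (2),

$$M_t-M=\eta_t(s_tI-S)(M_{t-1}-M)+\eta_tG .$$

Hence $M_T-M=f(S)G$ with $f(s)=\sum_t\eta_t\prod_{u>t}\eta_u(s_u-s)$. Telescoping shows that $f$ satisfies (12), so $f=f_T$. Since $s_t\ge\sin^2\frac{\pi}{T+1}$, the coefficients of $f$ are $O(1)$ uniformly in $\lambda$. Thus $M_T$ has the form (3) with $\Phi=f(S)X^\top/N$.

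Both for fixed and for random $\beta$, the variables $e$, $X$ and $\xi$ are independent, and $\mathbb E\|e\|^2=R_0$. By (F3) and Lemma B.1,

$$\begin{aligned}\mathbb E\|(I-\Phi X)e-\Phi\xi\|^2&=R_0\langle(1-sf)^2\rangle+\frac{\sigma^2}\gamma\langle sf^2\rangle\\&=R_0\big(1-\mathcal G(f)\big)+O\Big(\frac{1+R_0}d\Big)=R_T+O\Big(\frac{1+R_0}d\Big).\end{aligned}$$

Next, $\|\Phi y\|\le\|f(S)\|\,\|X\|\,\|y\|/N$ is $O(1)$ in $L^4$, by (F2) and Hölder's inequality. Lemma A.1 then gives $\|\delta\Phi y\|_{L^2}=O(n^{-1/2}+d^{-1/2})$. The claim follows from (4), Cauchy–Schwarz and $R_T\le R_0$. ∎

**Proof of Theorem 4.2.** In this proof $X,y,\xi$ refer to the $k$ queries, $S=X^\top X/k$ and $\gamma=k/d$. Let $h_0$ be the statistic of the training context. Put $e_0=\beta-Mh_0$, $\kappa=\|h_0\|^2$ and $g=Se_0+X^\top\xi/k$.

*Reduction to polynomials.* For any vector $w$,

$$-\nabla\hat{\mathcal L}(M+wh_0^\top)=(g-\kappa Sw)h_0^\top .$$

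By induction, $M_T=M+F(\kappa S)\,g\,h_0^\top$ for a deterministic polynomial $F$ of degree less than $T$. Every such $F$ occurs. Indeed, if the first $T-1$ steps are gradient steps of size one, the $T$ gradients correspond to the basis $1,(1-s),\dots,(1-s)^{T-1}$.

The error on a fresh context is $e-(h_0^\top h)F(\kappa S)g$. By (9) and (F3), the risk conditional on $h_0$ is exactly

$$R_0-2\,(e_0^\top Dh_0)\,\langle sF(\kappa s)\rangle+(h_0^\top Hh_0)\Big\langle\Big(\|e_0\|^2s^2+\frac{\sigma^2}{\gamma}s\Big)F(\kappa s)^2\Big\rangle. \tag{13}$$

*Concentration.* The four random scalars in (13) have means

$$\mathbb E\kappa=\Theta(1),\qquad \mathbb E\|e_0\|^2=R_0=O(1),$$

$$\mathbb E\,e_0^\top Dh_0=\|D\|_F^2=A+O(1/d),\qquad \mathbb E\,h_0^\top Hh_0=\operatorname{tr}H^2=1+O(1/d).$$

Up to an additive constant, each has the form $\phi(h_0)=w^\top h_0+h_0^\top Yh_0$, with $Y$ symmetric and $\|w\|,\|Y\|=O(1)$. Write $h_0=h^-+z/n$, where $z$ is the input–label product of one example. Then

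$$\phi(h_0)-\phi(h^-)=\tfrac1n(w+2Yh^-)^\top z+\tfrac1{n^2}z^\top Yz .$$

This has second moment $O(d^{-2})$, because $z$ is independent of $h^-$, $\|\mathbb Ezz^\top\|=O(1)$, $\mathbb E\|h^-\|^2=O(1)$ and $\mathbb E\|z\|^4=O(d^2)$. The Efron–Stein inequality gives $\operatorname{Var}\phi(h_0)=O(1/d)$.

By (F1), each centered scalar is $O(d^{-1/2})$ in every fixed $L^q$. Expand a monomial of bounded degree in the four scalars around their means. The linear terms have mean zero, so its expectation is its value at the means plus $O(1/d)$.

*Optimization.* Write $F(s)=f(s/\mathbb E\kappa)$, and let $\mathbf f$ be the coefficient vector of $f$. The expectation of (13) has the form $R_0-2\mathbf l^\top\mathbf f+\mathbf f^\top\mathbf Q\mathbf f$. By the previous step and (F3), $\mathbf l,\mathbf Q$ are within $O(1/d)$ of the $\mathbf l_0,\mathbf Q_0$ defined by

$$\mathbf l_0^\top\mathbf f=A\int f\,d\nu,\qquad \mathbf f^\top\mathbf Q_0\mathbf f=R_0\int(s+\lambda)f^2\,d\nu .$$

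The form $\int sf^2d\nu$ is positive definite, uniformly over $\gamma\in[1/C_0,C_0]$. Hence $\|\mathbf Q_0^{-1}\|=O(1/R_0)$, while $\|\mathbf l_0\|=O(R_0)$. If $dR_0$ exceeds a large constant, then also $\|\mathbf Q^{-1}\|=O(1/R_0)$, and $\|\mathbf Q^{-1}-\mathbf Q_0^{-1}\|=O(1/(dR_0^2))$. By Lemma B.1, the optimal gain is

$$\mathbf l^\top\mathbf Q^{-1}\mathbf l=\mathbf l_0^\top\mathbf Q_0^{-1}\mathbf l_0+O(1/d)=\frac{A^2}{R_0}\Big(1-\frac{R_T}{R_0}\Big)+O(1/d).$$

Otherwise $R_0=O(1/d)$, and both the infimum and the claimed main term lie in $[0,R_0]$. ∎

**Proof of Corollary 4.3.** By induction on (5), $R_T$ is strictly increasing in $R_0$. ∎

**Proof of Proposition 4.4.** (a) The gradient at $M'$ is $2NS\sum_\ell\pi_\ell(M'\tilde h_\ell-\beta)\tilde h_\ell^\top$. By induction, $\beta-M_Th=\sum_{j=0}^TS^jw_j$, where $w_0=e$ and the vectors $w_j$ are jointly independent of $X$. Put $q_i(s)=\sum_j(w_j)_is^j$. Averaging over $X$ gives

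$$\mathbb E_X\|\beta-M_Th\|^2=\sum_i\langle q_i^2\rangle\ge\|e\|^2\min_{\deg f<T}\langle(1-sf)^2\rangle .$$

The minimum is $R_T/R_0+O(1/d)$, by (F3), Lemma B.1 and the uniform positive definiteness noted above.

For attainment, (11) with $n'=\lceil\sqrt d\rceil$ still gives $\|\delta\|_{L^4}\to0$. The proof of Theorem 4.1 then applies to the remaining queries.

(b) For every $\Delta$,

$$\mathcal R(M+\Delta)\ge\frac\rho n\|M+\Delta\|_F^2,\qquad\text{and}\qquad\frac\rho n\|M\|_F^2=B-O(1/d). \tag{14}$$

Restricting to the kernel of $\Delta$ gives $\|M+\Delta\|_F^2\ge\|M\|_F^2-r\|M\|^2$.

(c) Evaluating the Hessian in the unit direction $\beta\beta^\top$ gives

$$L\ge\frac1k\sum_{j\in J}(x_j^\top\beta)^2\operatorname*{avg}_{U\in\mathcal U_j}(h_U^\top\beta)^2 .$$

Both $\frac1k\sum_j(x_j^\top\beta)^2$ and each $(h_U^\top\beta)^2$ are within $O(d^{-1/2})$ of one in $L^4$. So the right side is within $O(d^{-1/2})$ of one in $L^2$, and $\mathbb P(L<1/2)=O(1/d)$.

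A step of size $\eta_t\le1/L$ along the gradient $\nabla_t$ lowers $\hat{\mathcal L}$ by at least $\frac{\eta_t}2\|\nabla_t\|_F^2$. On the event $L\ge1/2$, therefore,

$$\|M_T-M\|_F^2\le\Big(\sum_t\eta_t\Big)\sum_t\eta_t\|\nabla_t\|_F^2\le4T\hat{\mathcal L}(M).$$

On this event, (14) gives $\mathcal R(M_T)\ge B-O(1/d)-O\big((T\hat{\mathcal L}(M)/d)^{1/2}\big)$. Off it, the risk is nonnegative. Now use $2\,\mathbb E\hat{\mathcal L}(M)=A+B+\sigma^2=O(1)$. ∎

**Proof of Theorem 4.5.** Write $M=mI$, so that $m\to1-\theta$.

*The exact optimum.* Put $\hat H=Q+(Q+\hat\rho I)/n\succ0$. Completing the square turns (10) into

$$\operatorname{tr}(Q-Q^2\hat H^{-1})+\big\|(\hat M-M)\hat H^{1/2}-(Q\hat H^{-1/2}-m\hat H^{1/2})\big\|_F^2 .$$

The matrix $(\hat M-M)\hat H^{1/2}$ ranges over all matrices of rank at most $r$. By the Eckart–Young theorem, some optimal $\hat M$ is diagonal in an eigenbasis of $Q$ and differs from $M$ in at most $r$ entries.

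Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $dQ$, and let $\hat v=d\hat\rho/n$. A diagonal entry $m'$ in direction $i$ contributes $\ell(q_i,m')/d$ to (10), where

$$\ell(q,m')=(1-m')^2q+m'^2(\hat v+q/n).$$

The optimal conditional risk $Z$ is thus $\frac1d\sum_i\ell(q_i,m)$ minus the $r$ largest of the savings $\frac1d[\ell(q_i,m)-\min_{m'}\ell(q_i,m')]$.

*The spectrum.* The variable $\operatorname{tr}Q=\mathbb E[\|\beta\|^2\mid X,y]$ has mean one and variance at most $2/d$. So $\hat v\to v$ in probability.

The posterior covariance, multiplied by $d$, is $\sigma^2(\sigma^2I+\frac NdS)^{-1}$ if $\sigma>0$ and the projection onto $\ker X$ if $\sigma=0$. The matrix $dQ$ adds a positive semidefinite rank-one term to it. By interlacing, $q_2,\dots,q_d\in[0,1]$. Their empirical law converges to the law of $c(u)$ for uniform $u$. This follows from (F3) when $\sigma>0$, and from $\operatorname{rank}X=\min\{N,d\}$ when $\sigma=0$.

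*The top direction.* Let $Z'(r)$ be the optimum with direction $1$ omitted. Then

$$Z'(r)\le Z\le Z'(r-1)+\ell(q_1,1)/d\le Z'(r)+\frac{2+2\hat v}{d}+\frac{\operatorname{tr}Q}{n}.$$

So $Z-Z'(r)\to0$ in probability.

*The limit.* Using $(1-\theta)v=\theta$, we have, in probability and uniformly over $q\in[0,1]$,

$$\ell(q,m)\to Aq+B,\qquad \ell(q,m)-\min_{m'}\ell(q,m')\to Aq+B-\frac{qv}{q+v}=A\frac{(1-q)^2}{q+v}.$$

The last function decreases on $[0,1]$, and $c(u)$ is nondecreasing. Hence $Z$ converges in probability to (6). Since $0\le Z\le2\operatorname{tr}Q+\hat v$ is bounded in $L^2$, its mean converges as well.

For $\varrho=1$, (6) equals

$$\int_0^1\frac{c(u)v}{c(u)+v}\,du=\theta\int\frac\lambda{s+\lambda}\,d\mathrm{MP}_\gamma,\qquad\lambda=\frac{\sigma^2}{\gamma\theta}.$$

Since $R_0=A+B=\theta$, this is $\lim_TR_T$ by Lemma B.1. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** Put $\varepsilon_{jU}=y_j-x_j^\top Mh_U$, and define

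$$G=-\nabla\hat{\mathcal L}(M)=\frac1k\sum_{j\in J}x_j\operatorname*{avg}_{U\in\mathcal U_j}\varepsilon_{jU}h_U^\top,\qquad g=\frac1k\sum_{j\in J}x_j\operatorname*{avg}_{U\in\mathcal U_j}\varepsilon_{jU}.$$

Since $j\notin U$, we have $\mathbb EG=\Sigma D$. Therefore

$$\mathcal R_{TT}(M+\eta G)=A+B-2\eta\|\Sigma D\|_F^2+\eta^2\,\mathbb E\|Gh\|_\Sigma^2. \tag{15}$$

By (9), $\|\Sigma D\|_F^2=\|\mu\|^2\,b^\top\Sigma^2b+O(1/d)$.

*Replacing $Gh$ by $\|\mu\|^2g$.* We have

$$Gh-\|\mu\|^2g=\frac1k\sum_{j\in J}x_jw_j,\qquad w_j=\operatorname*{avg}_{U\in\mathcal U_j}\varepsilon_{jU}\big(h_U^\top h-\|\mu\|^2\big).$$

Here $\mathbb E\varepsilon_{jU}^2=A+B+\sigma^2=O(1)$. By (11), (F1) and Hölder's inequality, $\|w_j\|_{L^4}=O(d^{-1/2})$. So the Euclidean norm of $w=(w_j)_{j\in J}$ is $O(1)$ in $L^4$. By (F2),

$$\big\|Gh-\|\mu\|^2g\big\|_{L^2}\le\tfrac1k\big\|\,\|X\|\,\|w\|\,\big\|_{L^2}=O(d^{-1/2}). \tag{16}$$

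*The second moment of $g$.* Define the centered variables

$$\zeta_i=x_iy_i-\mu,\qquad \psi_i=x_i(x_i^\top b+\xi_i)-\Sigma b,\qquad \Xi_i=x_ix_i^\top-\Sigma .$$

Substituting $\operatorname{avg}_{U\in\mathcal U_j}h_U=\mu+\sum_ip_{ji}\zeta_i$ gives $g=\Sigma b+g_1-g_2$, where

$$g_1=\frac1k\sum_{j\in J}\psi_j-\Sigma M\sum_i\bar p_i\zeta_i,\qquad g_2=\frac1k\sum_{j\in J}\sum_{i\ne j}p_{ji}\,\Xi_jM\zeta_i .$$

Each term of $g_2$ averages to zero over either of its two examples. So the three parts of $g$ are orthogonal, and so are terms of $g_2$ with different unordered pairs $\{i,j\}$. The constant part contributes $b^\top\Sigma^3b$ to $\mathbb E\|g\|_\Sigma^2$.

By (8), $\mathbb E\zeta_i\zeta_i^\top=\Gamma$ and

$$\mathbb E\psi_i\psi_i^\top=(A+\sigma^2)\Sigma+\Sigma bb^\top\Sigma,\qquad \mathbb E\zeta_i\psi_i^\top=(\mu^\top b+\sigma^2)\Sigma+\Sigma b\mu^\top .$$

It follows that

$$\mathbb E\|g_1\|_\Sigma^2=\frac{\operatorname{tr}\Sigma^2}k(A+\sigma^2)+\frac{\omega_2}n\operatorname{tr}(M^\top\Sigma^3M\Gamma)-\frac{2\omega_3}k\operatorname{tr}(\Sigma^3M)(\mu^\top b+\sigma^2)+O(1/d).$$

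For $g_2$, Wick's formula gives $\mathbb E[\Xi_j\Sigma\Xi_j]=\operatorname{tr}(\Sigma^2)\Sigma+\Sigma^3$. The squared terms therefore sum to

$$\frac{\omega_1}{kn}\big[nB\operatorname{tr}\Sigma^2+O(d)\big]=\frac{\operatorname{tr}\Sigma^2}k\,\omega_1B+O(1/d).$$

It remains to bound the products of the terms $(j,i)$ and $(i,j)$. Their total weight is at most $1/(kn)$, since $p_{ij}\le1/n$ and $\sum_ip_{ji}=1$. Each product has mean $\mathbb E[(M\zeta_i)^\top\Xi_jY\zeta_j]$ with $Y=\Sigma\Xi_iM$. Averaging over example $j$ gives

$$\mathbb E_j[\Xi_jY\zeta_j]=\operatorname{tr}(Y\Sigma)\mu+\Sigma Y^\top\mu .$$

This vector is $O(\sqrt d)$ in $L^2$. Indeed, $\operatorname{tr}(Y\Sigma)$ is a centered Gaussian quadratic form with a matrix of bounded norm, and $\mathbb E\|\Xi_i\Sigma\mu\|^2=O(d)$. The vector $M\zeta_i$ is also $O(\sqrt d)$ in $L^2$. So these products contribute $O(d/(kn))=O(1/d)$.

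Altogether, $\mathbb E\|g\|_\Sigma^2=V+O(1/d)$, and $V=O(1)$. Orthogonality also gives $\mathbb E\|g\|_\Sigma^2\ge b^\top\Sigma^3b\ge A/C_0^2$, so $V$ is bounded below. By (16), $\mathbb E\|Gh\|_\Sigma^2=\|\mu\|^4V+O(d^{-1/2})$. Minimizing (15) over $\eta$ completes the proof. ∎

**Proof of Theorem 5.2.** Put $\bar\Lambda=\Sigma^{1/2}\Lambda\Sigma^{1/2}$ and $\epsilon=\|\bar\Lambda\|/\rho_0=O(1/d)$. By (7),

$$\Sigma^{1/2}P\Sigma^{1/2}=\rho_0\bar\Lambda\big((n+1)\bar\Lambda+\rho_0I\big)^{-1}.$$

Hence $P\preceq\Lambda\preceq C_1P$, with $C_1=1+(n+1)\epsilon=O(1)$. For $Y\succeq0$ define

$$\Psi(Y)=\min_\Phi\operatorname{tr}\Big(\Sigma\big[(I-\Phi X)Y(I-\Phi X)^\top+\sigma^2\Phi\Phi^\top\big]\Big). \tag{17}$$

Given $X$, this is the Bayes error, in $\|\cdot\|_\Sigma^2$, of regression with prior $\mathcal N(0,Y)$. It is nondecreasing in $Y$. The minimum is attained at $\Phi=YX^\top(XYX^\top+\sigma^2I)^\dagger$. The main term in the theorem is $\mathbb E\Psi(P)$, and $\Psi(P)\le\operatorname{tr}\bar\Lambda=O(1)$.

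*Upper bound.* By (2), key training solves a ridge regression for $W_K^\top-M^{1/2}$, with design $XM^{1/2}$ and response $ya^\top-XM$. Gradient descent started at zero converges to its minimum-norm solution. So $\hat M$ has the form (3) with

$$\Phi=PX^\top(XPX^\top+\sigma^2I)^\dagger .$$

Averaging the first two moments of $h$ over the prior gives

$$\Sigma^{1/2}\,\mathbb E[ee^\top]\,\Sigma^{1/2}=\bar\Lambda(\bar\Lambda+\rho_0I)\big((n+1)\bar\Lambda+\rho_0I\big)^{-1}.$$

Thus $\mathbb E[ee^\top]\preceq(1+\epsilon)P$. Since $e$, $X$ and $\xi$ are independent, (17) yields

$$\mathbb E\|(I-\Phi X)e-\Phi\xi\|_\Sigma^2\le(1+\epsilon)\,\mathbb E\Psi(P).$$

Given $X$, the vector $\Phi y$ is centered Gaussian with covariance

$$\Phi(X\Lambda X^\top+\sigma^2I)\Phi^\top\preceq C_1\Phi(XPX^\top+\sigma^2I)\Phi^\top\preceq C_1P .$$

So $\|\Phi y\|_{L^4}=O(1)$. By (4) and Lemma A.1, key training has risk at most $\mathbb E\Psi(P)+O(d^{-1/2})$.

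*Lower bound.* Let $C$ be the posterior covariance of $\Sigma^{1/2}\beta$, with eigenvalues $c_i$. It depends only on $X$, and $Q\succeq C$. By (10), every rule has conditional risk at least

$$\min_{\bar M}\Big\{\operatorname{tr}\big[(I-\bar M)C(I-\bar M)^\top\big]+\frac{\hat\rho}n\|\bar M\|_F^2\Big\}=\sum_i\frac{c_i\,\hat\rho/n}{c_i+\hat\rho/n}.$$

Write $\hat\rho/n=v_0(1+u)$ with $v_0=\rho_0/n$. Then $u>-1$, $\mathbb E[u\mid X]=0$, and $\mathbb E[u^2\mid X]\le2\operatorname{tr}(\bar\Lambda^2)/\rho_0^2\le2\epsilon$. For $c_i>0$, put $\vartheta=c_i/(c_i+v_0)$. The $i$th summand equals $\frac{c_iv_0}{c_i+v_0}$ times

$$\frac{1+u}{1+(1-\vartheta)u}=1+\vartheta u-\frac{\vartheta(1-\vartheta)u^2}{1+(1-\vartheta)u}\ge1+\vartheta u-u^2 ,$$

because the denominator is at least $\vartheta$. Given $X$, the risk is therefore at least $(1-2\epsilon)\sum_i\frac{c_iv_0}{c_i+v_0}$.

This last sum is the Bayes error of an auxiliary Gaussian problem. In it one observes $y$ and also $\Sigma^{1/2}\beta+\sqrt{v_0}\,z$, for an independent $z\sim\mathcal N(0,I)$. Conditioning on the two observations in the opposite order shows that the sum equals $\Psi(P_0)$, where

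$$\Sigma^{1/2}P_0\Sigma^{1/2}=\rho_0\bar\Lambda(n\bar\Lambda+\rho_0I)^{-1}.$$

Since $P_0\succeq P$, every rule has risk at least $(1-2\epsilon)\,\mathbb E\Psi(P)$. Together with the upper bound, this proves the theorem. ∎
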